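# Optimal resource allocation on a chain of logistic patches: a sharp threshold for three-periodic fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to divide a total amount $m$ of resources among a chain of $N$ logistic patches with diffusion rate $\delta$ so as to maximize the equilibrium population. Nagahara, Lou and Yanagida treated small $\delta$ for fixed $N$, under a lower bound on the nonzero allocations, and conjectured that this bound is unnecessary. We remove the bound and determine the maximizers for all $N\ge3$ and $\delta\le c\,m/N$, where $c>0$ is an absolute constant. When $3$ divides $N$, the three-periodic distribution is the unique maximizer for $\delta\le m/(\rho_*N)$. The constant $\rho_*<66$ is explicit, and no smaller constant works for all such $N$. For the other $N$, the maximizer for $\delta\le c\,m/N$ is unique up to reflection and has the conjectured support. The conjectured weights are exact for $N=4,5,7$, and are otherwise correct only in the limit $\delta\to0$. We also prove that, for every $\delta>0$, a maximizer never places resources in two adjacent patches.

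**Keywords** Total population · Patch model · Fragmentation · Rearrangement · Sharp threshold

**Mathematics Subject Classification** 39A12 · 90C26 · 92D25

## 1 Introduction

A dispersing species can be more abundant in a heterogeneous habitat than in a homogeneous one with the same total resources (Lou 2006). This raises the question of which heterogeneity is best. We consider it for the stepping stone model

$$
v_i'=v_i(m_i-v_i)+\delta(v_{i-1}+v_{i+1}-2v_i),\quad i\in\Omega:=\{1,\dots,N\},\qquad v_0=v_1,\quad v_{N+1}=v_N. \tag{1.1}
$$

Here $N\ge2$, $\delta>0$, and for a given $m>0$ the resource distribution $\mathbf m=(m_i)$ belongs to

$$
\mathcal M:=\Big\{\mathbf m:\ m_i\ge0,\ \sum_i m_i=m\Big\}.
$$

For each $\mathbf m\in\mathcal M$, system (1.1) has exactly one positive steady state $u=(u_i)$, and it is globally stable (Takeuchi 1989; Nagahara et al. 2021, Lemma 1). A *maximizer* is an element of $\mathcal M$ at which $U(\mathbf m,\delta):=\sum_i u_i$ is largest.

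For the corresponding reaction-diffusion model with bounded resource density, maximizers are of bang-bang type (Nagahara and Yanagida 2018; Mazari et al. 2022). On an interval they concentrate when diffusion is large (Mazari et al. 2020) and fragment when it is small (Mazari and Ruiz-Balet 2021). Heo and Lee (2025) showed that one-dimensional maximizers of bounded variation decompose into monotone blocks. Nguyen et al. (2022) studied a different patch problem, on stream networks with fixed carrying capacities.

The closest work to ours is Nagahara et al. (2021), referred to below as NLY. Their Theorem 2 gives an explicit fragmented distribution for each $N\ge3$. It asserts that this distribution is optimal among those with $m_i=0$ or $m_i\ge\eta$ for all $i$, provided $\delta$ is below an unspecified threshold $\delta_{N,m,\eta}$. They conjectured that the same distribution is optimal in all of $\mathcal M$ for small $\delta$ (NLY, Remark 1 and Sect. 8). The difficulty is that their expansions in $\delta$ are not uniform as some $m_i$ tends to zero.

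We decide this conjecture for every $N$, on a range of $\delta$ of the optimal order $m/N$. When $3$ divides $N$ we also find the best constant. Instead of expanding $U$ for a fixed distribution, we rearrange the steady state and then estimate separately each stretch between two favorable patches.

## 2 Main results

Call $i\in\Omega$ a *peak* of $u$ if $u_i>u_j$ for every neighbor $j\in\Omega$ of $i$. The first result holds for all diffusion rates.

**Theorem 1** (Structure of maximizers) *Let $N\ge2$ and $\delta>0$. If $\mathbf m$ is a maximizer, then $m_i>0$ if and only if $i$ is a peak of its steady state. In particular, $m_im_{i+1}=0$ for $1\le i<N$.*

For $N=2$ this recovers Theorem 3 of NLY. The remaining results depend on the parameter

$$
\rho:=\frac{m}{N\delta}.
$$

To define its critical value, put for $s>0$

$$
E_3(s):=\frac{2s^2}{s+1},\qquad E_4(s):=2s-3+\sqrt{2s+1}+\frac{2s}{(s+1)^2-\sqrt{2s+1}},
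$$

$$
\varrho(s):=\frac{s^2+3s-E_3(s)}3=\frac13\Big(s^2+s+2-\frac2{s+1}\Big).
$$

The function $\varrho$ is an increasing bijection of $(0,\infty)$. For $k=3,4$ and a parameter $t\ge15$, set

$$
f_k(s):=E_k(s)-\frac{s^2+ks}{t},\qquad h_k(t):=\sup_{s>0}f_k(s).
$$

**Lemma 1** *Let $t\ge15$.*

(a) *The function $f_3$ has a unique maximum point $\alpha=\alpha(t)$. It is continuous and strictly increasing in $t$, and*
$$t-1.6<\alpha<t-1.5,\qquad t-5+4/t<h_3(t)<t-4.$$

(b) *The function $f_4$ attains its maximum. Every maximum point $\beta$ satisfies*
$$t-2<\beta<1.1t-2,\qquad (\beta^2+4\beta)/4<(\alpha^2+3\alpha)/3.$$

(c) *The function $h_3/3-h_4/4$ is strictly increasing on $[15,\infty)$ and vanishes at a point $t_*\in(15,15.07)$. Moreover,*
$$\rho_*:=\varrho(\alpha(t_*))<66.$$

Numerically $\rho_*\approx65.33$, but this approximation is not used in the proofs.

**Theorem 2** (Sharp threshold)

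(i) *Let $N\ge2$ and $\rho\ge\rho_*$, and let $\alpha$ solve $\varrho(\alpha)=\rho$. Then*
$$U(\mathbf m,\delta)\le \frac{N\delta}{3}(\alpha^2+3\alpha)\qquad\text{for all }\mathbf m\in\mathcal M.$$
*Equality holds if and only if $N=3p$ for an integer $p$ and*
$$\mathbf m=\frac mp\,(0,1,0,\ 0,1,0,\ \dots,\ 0,1,0).$$

(ii) *There is $\rho_1<\rho_*$ with the following property. For each fixed $\rho\in(\rho_1,\rho_*)$ there is $c>0$ such that, for all large $N$, every maximizer has at least $cN$ gaps consisting of exactly three patches without resources.*

Thus for $N=3p$ the periodic distribution is the unique maximizer whenever $\delta\le m/(66N)$, and $\rho_*$ cannot be lowered in (i). Biologically, the rule "enrich every third patch" is governed by the mean resource level relative to diffusion, however long the habitat is.

Now let $N\ge4$ not be divisible by $3$. Put $n=p$ if $N=3p+1$, put $n=p+1$ if $N=3p+2$, and define

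$$
\Sigma_N:=\{3j-1:1\le j\le\lfloor n/2\rfloor\}\cup\{N+2-3j:1\le j\le\lceil n/2\rceil\},\qquad \sigma:=\frac{2+\sqrt2}{4}.
$$

For $N\ge5$, the largest point of the first set and the smallest point of the second are called *central*.

Let $\mathbf m^0\in\mathcal M$ be the following distribution with support $\Sigma_N$. If $N=3p+1$, its weights are equal. If $N=3p+2$, they are proportional to $\sigma^2$ at the central points and to $1$ at the others. Up to reflection, $\mathbf m^0$ is the distribution in Theorem 2(ii), (iii) of NLY.

**Theorem 3** (The other values of $N$) *There is an absolute constant $\rho_0$ such that the following holds whenever $N\ge4$, $3\nmid N$ and $\rho\ge\rho_0$.*

(i) *There is exactly one maximizer $\mathbf m$ with support $\Sigma_N$. Every maximizer is $\mathbf m$ or its reflection.*

(ii) *If $N\ge5$, there is $\lambda>0$ such that, for $i\in\Sigma_N$,*
$$
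\frac{m_i}{\lambda}=O(\rho^{-1/2})+\begin{cases}1&\text{if $i$ is not central},\\[2pt] 1+\big(\frac{p\delta}{64m}\big)^{1/4}&\text{if $i$ is central and }N=3p+1,\\[2pt] \sigma^2&\text{if $i$ is central and }N=3p+2.\end{cases}
$$
*The implied constant is absolute. In particular, $\mathbf m\to\mathbf m^0$ as $\delta\to0$.*

(iii) *The distribution $\mathbf m^0$ is a maximizer if and only if $N\in\{4,5,7\}$.*

**Remark 1** The conjecture of NLY therefore holds as stated exactly when $3\mid N$ or $N\in\{4,5,7\}$. For the other $N$ it gives the correct support and the correct limiting weights. If $\eta$ is smaller than every positive entry of $\mathbf m^0$, the true maximizer satisfies their constraint for small $\delta$. For these $N$ and $\eta$, the weights in their Theorem 2 must therefore also be read as limits.

Section 3 reformulates the problem in terms of $u$, and Sect. 4 proves Theorem 1. The main inequality is established in Sect. 5. Theorems 2 and 3 are proved in Sects. 6 and 7, and Sect. 8 discusses the results. The elementary proof of Lemma 1 is in the Appendix.

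## 3 Preliminaries

After dividing $u$ and $\mathbf m$ by $\delta$, we may assume that $\delta=1$ and that the total resource is $\rho N$. As in Nagahara and Yanagida (2018) and Sect. 5 of NLY, we vary the steady state and recover the resources from it. For $u\in(0,\infty)^N$, with $u_0=u_1$ and $u_{N+1}=u_N$, define

$$
\mu_i(u):=u_i+2-\frac{u_{i-1}+u_{i+1}}{u_i},\qquad \mathcal A:=\{u:\mu_i(u)\ge0\text{ for all }i\}.
$$

Then $u\in\mathcal A$ is the steady state for the distribution $(\mu_i(u))$. With $e(x,y):=x/y+y/x-2$, put

$$
S(u):=\sum_{i=1}^Nu_i,\qquad E(u):=\sum_{i=1}^{N-1}e(u_i,u_{i+1}),\qquad M(u):=\sum_{i=1}^N\mu_i(u).
$$

Summation gives the following identity, which is (3.5) of NLY:

$$
S(u)=M(u)+E(u). \tag{3.1}
$$

Call $u$ *optimal* if it maximizes $S$ on $\{u\in\mathcal A:M(u)=\rho N\}$. On this set, $\rho\le\max_i u_i\le\rho N$ and $u_{i\pm1}/u_i\le\rho N+2$. The set is therefore compact, and optimal profiles exist.

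**Lemma 2** *Let $u$ be optimal and let $v\in\mathcal A$.*

(a) *If $M(v)\le M(u)$, then $E(v)\le E(u)$.*

(b) *If $E(v)\ge E(u)$, then $S(v)\ge S(u)$.*

*Proof* For $\theta\ge1$ we have $\mu_i(\theta v)=\mu_i(v)+(\theta-1)v_i$ and $E(\theta v)=E(v)$. Choosing $\theta$ with $M(\theta v)=M(u)$ and using (3.1) proves (a).

Suppose that (b) fails, and take $\theta>1$ with $S(\theta v)<S(u)$. All $\mu_i(\theta v)$ are positive, so we can slightly lower a smallest entry of $\theta v$ and stay in $\mathcal A$. This strictly increases $E$. The resulting profile has $E>E(u)$ and $M<M(u)$, contrary to (a). □

## 4 Rearrangement of the steady state: Proof of Theorem 1

Let $u$ be optimal and put $r_i=u_{i+1}/u_i$. Let $[a,b]\subset\Omega$, with $a<b$, be a maximal interval on which $u$ is nondecreasing. Then $r_{a-1}\le1\le r_i$ for $a\le i<b$.

Sort $r_a,\dots,r_{b-1}$ into $\tilde r_a\le\dots\le\tilde r_{b-1}$. Define $v_k=u_a\tilde r_a\cdots\tilde r_{k-1}$ for $a<k<b$, and $v_k=u_k$ otherwise. Then $v\le u$ and $E(v)=E(u)$.

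We claim that $v\in\mathcal A$. If $k\notin(a,b)$, the value at $k$ is unchanged and its neighbors have not increased, so $\mu_k(v)\ge\mu_k(u)$. If $a<k<b$, let $j\in[a,b)$ be the first index with $r_j\ge\tilde r_k$. The ratios $r_a,\dots,r_{j-1}$ are smaller than $\tilde r_k$, so they occur, with multiplicity, among $\tilde r_a,\dots,\tilde r_{k-1}$. Hence $u_j\le v_k$ and $r_{j-1}\le\tilde r_{k-1}$. Both inequalities also hold when $j=a$. Therefore

$$
\mu_k(v)=v_k+2-\frac1{\tilde r_{k-1}}-\tilde r_k\ \ge\ u_j+2-\frac1{r_{j-1}}-r_j=\mu_j(u)\ge0.
$$

This proves the claim, and Lemma 2(b) gives $v=u$. Thus $u_i^2\le u_{i-1}u_{i+1}$ for $a<i<b$. By reflection, the same holds inside intervals on which $u$ is nonincreasing.

Suppose now that $\mu_i(u)>0$ and that $i$ is not a peak. If $1<i<N$, then either $u$ is monotone on $\{i-1,i,i+1\}$ or $u_i\le\min\{u_{i-1},u_{i+1}\}$. In both cases $u_i^2\le u_{i-1}u_{i+1}$. The part of $E$ that depends on $u_i$ is

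$$
(u_{i-1}+u_{i+1})\Big(\frac{u_i}{u_{i-1}u_{i+1}}+\frac1{u_i}\Big),
$$

so lowering $u_i$ increases $E$. The same is true if $i\in\{1,N\}$, since then $u_i$ does not exceed its only neighbor. A small decrease of $u_i$ keeps the profile in $\mathcal A$ and reduces $S$, contradicting Lemma 2(b).

Conversely, $\mu_i(u)>u_i>0$ at every peak. □

## 5 Decomposition into cells

Call $u\in\mathcal A$ *peaked* if $\mu_i(u)=0$ away from its peaks. Optimal profiles are peaked by Theorem 1. Fix $t\ge15$ and put

$$
L_t(u):=E(u)-\frac{S(u)}t=\Big(1-\frac1t\Big)S(u)-M(u),\qquad g:=\frac{h_3(t)}3>3.
$$

For fixed $M$, maximizing $S$ is equivalent to maximizing $L_t$. We split $L_t$ at the peaks, in analogy with the block decomposition of Heo and Lee (2025).

A *cell* of length $k\ge2$ is a positive sequence $w=(w_0,\dots,w_k)$ such that

$$
w_{i-1}+w_{i+1}=w_i^2+2w_i\quad(0<i<k),\qquad w_0>w_1,\quad w_k>w_{k-1}. \tag{5.1}
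$$

In particular, $w$ is convex. A cell of length $1$ is a pair $(x,x)$ with $x>0$. The *value* and the *deficit* of a cell are

$$
H(w):=\sum_{i=0}^{k-1}\Big(e(w_i,w_{i+1})-\frac{w_i+w_{i+1}}{2t}\Big),\qquad D(w):=kg-H(w).
$$

Let $u$ be peaked, with $n$ peaks, and reflect it about $1/2$ and $N+1/2$. Consecutive peaks bound $n-1$ *interior cells*, to which we give weight $\omega=1$. The first and last peaks, together with their mirror images, bound two *end cells*, to which we give weight $\omega=1/2$. End cells are symmetric and have odd length, and interior cells have length at least $2$. Summing over these cells gives

$$
N=\sum\omega k=3n+\sum\omega(k-3),\qquad Ng-L_t(u)=\sum\omega D(w). \tag{5.2}
$$

For a cell of length $k\ge2$, write

$$
x=w_0,\quad y=w_k,\quad a=w_1,\quad b=w_{k-1},\quad s=\frac{a+b}2,\quad d=\frac{a-b}2,\quad R=\frac ax+\frac by<2.
$$

Dividing (5.1) by $w_i$ and summing yields

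$$
H=\Big(1-\frac1t\Big)\sum_{i=1}^{k-1}w_i-\frac{x+y}{2t}-2+R. \tag{5.3}
$$

We eliminate $x+y$ by (5.1). With $W:=\sum_{i=2}^{k-2}w_i$, this gives

$$
\begin{aligned}
H&=(1-2/t)a-a^2/(2t)-2+R &&(k=2),\\
H&=(2-3/t)s-(s^2+d^2)/t-2+R &&(k=3),\\
H&\le(2-4/t)s-(s^2+d^2)/t-2+R+W &&(k\ge4).
\end{aligned} \tag{5.4}
$$

The last line uses $w_2+w_{k-2}\le2W$ and is an equality for $k=4$. For $k\ge4$, summing (5.1) over $2\le i\le k-2$ gives $2s=w_2+w_{k-2}+\sum_{i=2}^{k-2}w_i^2$. By the Cauchy–Schwarz inequality,

$$
\begin{gathered}
W=\varphi(s):=\sqrt{2s+1}-1\quad(k=4),\qquad W\le\sqrt{4s+1}-1\quad(k=5),\\
W\le\sqrt{2(k-3)s}\quad(k\ge4).
\end{gathered} \tag{5.5}
$$

The symmetric cells of lengths $3$ and $4$ are

$$
(x,s,s,x)\ \text{ with }x=s^2+s,\qquad (x,s,\varphi(s),s,x)\ \text{ with }x=s^2+2s-\varphi(s). \tag{5.6}
$$

Such a cell contributes $E_k(s)$ to $E$ and $s^2+ks$ to $S$, its end values being counted by halves. Its value is therefore $f_k(s)$.

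**Proposition 1** *Let $t\ge15$ and let $w$ be a cell with $D(w)\le0$. Then $k\in\{3,4\}$ and $H(w)\le f_k(s)$, with equality only if $a=b$.*

*In particular, every cell of length $3$ has $D\ge0$, with equality exactly when $a=b=\alpha(t)$. Every cell of length $4$ has $H\le\max\{4g,h_4(t)\}$.*

*Proof* We repeatedly use $3g>t-5+4/t$. If $k=1$, then $H<0$. If $k=2$, then $H<(t-2)^2/(2t)<2g$. Hence $k\ge3$.

Convexity and (5.3) give $kg\le H<(k-1)s$, so $s>3$. By symmetry we may assume $a\ge b$. Then $w_2\le a$, so $x\ge a^2+a$ and

$$
R<1+\frac1{s+1}<\frac54. \tag{5.7}
$$

Suppose that $k\ge5$. By (5.5) and the arithmetic-geometric mean inequality, $W\le s/4+49/16$ if $k=5$, and $W\le s/4+2(k-3)$ if $k\ge6$. In both cases $W\le s/4+49/16+3(k-5)$. Maximizing the resulting bound in (5.4) over $s$, we find

$$
H<\frac{81t}{64}-\frac{35}{16}+\frac4t+3(k-5),\qquad\text{so}\qquad D>\frac{77t}{192}-\frac{295}{48}+\frac8{3t}.
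$$

The last expression is positive at $t=15$ and increasing for $t\ge15$. This contradiction shows that $k\in\{3,4\}$.

Put $X_0=s+1$ if $k=3$, and $X_0=s+2-\varphi(s)/s$ if $k=4$. Then

$$
H=f_k(s)-\frac{d^2}t+R-\frac2{X_0}, \tag{5.8}
$$

and $H=f_k(s)$ if $d=0$. Suppose, for a contradiction, that $d>0$ and $H\ge f_k(s)$. Since $X_0<s+2$, (5.7) and (5.8) give $d<\sqrt t$.

We first bound $b$ from below. Let $A=t-k/2$. If $s\ge A$, then $b\ge t-2-\sqrt t$. If $s<A$, complete the square in (5.4) and use

$$
\frac{A^2}t-2<3g\quad(k=3),\qquad \frac{A^2}t-2+\varphi(A)<4g\quad(k=4).
$$

The second inequality follows from $\sqrt{2t-3}\le(t+1)/3$. Since $H\ge kg$, we obtain $(s-A)^2+d^2<5t/4$. In both cases, therefore,

$$
b\ge t-2-\sqrt{5t/2}\ge0.45\,t,\qquad \frac ab\le1+\frac{2\sqrt t}{0.45\,t}<2.2.
$$

Set $X=x/a=a+2-w_2/a$ and $Y=y/b=b+2-w_{k-2}/b$. Since $w_2,w_{k-2}\le a$, each of $a,b,X,Y$ is at least $q:=2t/5\ge6$.

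Let $\theta=1$ if $k=3$, and $\theta=\varphi(s)/(2s)<1$ if $k=4$. Direct calculation gives

$$
X-Y=2d\Big(1+\frac\theta a+\frac\theta b\Big),\qquad 2X_0-X-Y=\frac{4\theta d^2}{ab}.
$$

In particular $X_0\ge q$, and

$$
R-\frac2{X_0}=\frac{(X-Y)^2}{XY(X+Y)}+\frac{2(2X_0-X-Y)}{X_0(X+Y)}\le\frac{32d^2}{9q^3}+\frac{4d^2}{q^4}<\frac{5d^2}{q^3}<\frac{d^2}t.
$$

By (5.8), this contradicts $H\ge f_k(s)$. □

## 6 The sharp threshold: Proof of Theorem 2

*Proof of (i).* Choose $t\ge t_*$ with $\alpha(t)=\alpha$. Then $h_4(t)\le4g$, so all cells have $D\ge0$ by Proposition 1. For an optimal $u$, (5.2) gives

$$
\Big(1-\frac1t\Big)S(u)-\rho N\le Ng=\Big(1-\frac1t\Big)\frac N3(\alpha^2+3\alpha)-\rho N.
$$

This is the required bound.

If equality holds, every cell of $u$ has $D=0$. Each cell is then of the form (5.6), with $s$ a maximum point of $f_k$. By Lemma 1(b), a cell of length $4$ would make $S(u)=\sum\omega(s^2+ks)$ smaller than $N(\alpha^2+3\alpha)/3$. Hence all cells have length $3$, and $u$ is a repetition of $(\alpha,\alpha^2+\alpha,\alpha)$.

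Conversely, if $N=3p$, this profile is the steady state for the repetition of $(0,3\rho,0)$, and it attains the bound. □

*Proof of (ii).* We use a common tangent construction. Let $\alpha_*,\beta_*$ maximize $f_3,f_4$ at $t=t_*$. Per unit length, the corresponding cells (5.6) contribute to $(M,E)$ the pairs

$$
\big(\rho_*,\,E_3(\alpha_*)/3\big)\quad\text{and}\quad\big(\rho_4,\,E_4(\beta_*)/4\big),\qquad \rho_4:=\frac{\beta_*^2+4\beta_*-E_4(\beta_*)}4.
$$

Both pairs lie on the graph of the affine function $\Lambda$ defined by

$$
(1-1/t_*)\Lambda(\rho)-\rho/t_*=h_3(t_*)/3.
$$

Since $\rho+\Lambda(\rho)$ is increasing, Lemma 1(b) gives $\rho_4<\rho_*$.

Let $\rho_1=\max\{\rho_4,\varrho(\alpha(15))\}$ and fix $\rho\in(\rho_1,\rho_*)$. Then $\rho=\varrho(\alpha(t))$ for some $t\in(15,t_*)$. Since $\alpha(t)\neq\alpha_*$, the uniqueness in Lemma 1(a), applied at $t_*$, gives

$$
\Lambda(\rho)>E_3(\alpha(t))/3. \tag{6.1}
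$$

Form a profile $v$ from $q_3$ copies of the first cell followed by $q_4$ copies of the second, where $3q_3+4q_4=N-1$ and consecutive cells share an end point. At the junction of the two types, use the smaller end value. Both end values exceed $(t_*-2)^2>\max\{\alpha_*,\beta_*\}$, so the junction is a peak and $v\in\mathcal A$.

The junction and the two ends affect $M$ and $E$ by $O(1)$. For large $N$ we can therefore choose $q_3,q_4$ so that

$$
\rho N-O(1)\le M(v)\le\rho N,\qquad E(v)=N\Lambda(\rho)+O(1).
$$

By Lemma 2(a), an optimal $u$ has $E(u)\ge E(v)$. With $g=h_3(t)/3$, inequality (6.1) then gives $L_t(u)\ge Ng+c'N-O(1)$ for some $c'>0$.

On the other hand, $h_4(t)>4g$. If $u$ has $n_4$ cells of length $4$, Proposition 1 gives $L_t(u)\le Ng+n_4(h_4(t)-4g)$. Hence $n_4\ge cN$ for large $N$. Each of these cells is interior and contains exactly three patches without resources. □

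## 7 Proof of Theorem 3

In this section $t\ge t_0$, where $t_0$ is a large absolute constant, and $\varepsilon:=1/t$. All constants, including those implied by $O$ and $\asymp$, are independent of $N$ and $t$. We first maximize $L_t$ over all peaked profiles. The constraint on $M$ is restored in Sect. 7.4.

### 7.1 Expansion of the cell values

Let $I=[1/2,3/2]$ and $z,z'\in I$. Consider (5.1) for $k\in\{2,3,4\}$, with $w_0=t^2z^2$ and $w_k=t^2z'^2$. By the maximum principle there is at most one positive solution.

Substitute $a=t\hat a$, $b=t\hat b$ and, if $k=4$, $w_2=\sqrt t\,\hat w$. The equations become

$$
\begin{array}{ll}
k=2:&\hat a^2+2\varepsilon\hat a=z^2+z'^2;\\
k=3:&\hat a^2+2\varepsilon\hat a=z^2+\varepsilon\hat b,\quad \hat b^2+2\varepsilon\hat b=z'^2+\varepsilon\hat a;\\
k=4:&\hat a^2+2\varepsilon\hat a=z^2+\varepsilon^{3/2}\hat w,\quad \hat b^2+2\varepsilon\hat b=z'^2+\varepsilon^{3/2}\hat w,\quad \hat w^2+2\sqrt\varepsilon\,\hat w=\hat a+\hat b.
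\end{array}
$$

At $\varepsilon=0$ each system has a nondegenerate positive solution. The implicit function theorem gives a solution that is smooth in $(z,z',\varepsilon)$ for $k=2,3$, and in $(z,z',\sqrt\varepsilon)$ for $k=4$. For large $t$ it is a cell. By (5.3), the symmetric functions $G_k(z,z'):=-H/t$ satisfy

$$
\begin{aligned}
G_2&=\tfrac12(z^2+z'^2)-(1-\varepsilon)\sqrt{z^2+z'^2}+3\varepsilon+O(\varepsilon^2),\\
G_3&=\tfrac12(z^2+z'^2)-(1-\varepsilon)(z+z')-\frac\varepsilon2\Big(\frac z{z'}+\frac{z'}z\Big)+4\varepsilon+O(\varepsilon^2),\\
G_4&=\tfrac12(z^2+z'^2)-(z+z')-\sqrt{\varepsilon(z+z')}+O(\varepsilon),
\end{aligned} \tag{7.1}
$$

with remainders measured in $C^3(I^2)$. In particular, on $I^2$,

$$
\partial_{11}G_3=1+O(\varepsilon),\qquad 0<\partial_{12}G_3\asymp\varepsilon,\qquad \nabla^3G_3=O(\varepsilon). \tag{7.2}
$$

By Proposition 1, $G_3$ is minimized at $(\zeta,\zeta)$, where $\zeta:=\sqrt{\alpha^2+\alpha}/t=1+O(\varepsilon)$. The corresponding cell has zero deficit.

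### 7.2 Reduction to a single defect

Call a cell of length other than $3$ a *defect*, and call $\omega D$ the *cost* of a cell. The *height* of a peak $i$ is $\sqrt{u_i}/t$.

For $k\ge4$, use (5.4), (5.5) and $\sqrt s\le(s+t)/(2\sqrt t)$ to obtain

$$
H\le2s-\frac{s^2}t+\sqrt{2(k-3)s}\le t+\sqrt{2(k-3)t}+\frac{k-3}8.
$$

We also have $H=-x/t$ for $k=1$, $H<t/2$ for $k=2$, and $g=t/3+O(1)$. These facts give the following bounds.

| Defect | $\omega(k-3)$ | Lower bound for the cost |
|---|---|---|
| end cell, $k=1$ | $-1$ | $t/6+x/(2t)-C$ |
| interior cell, $k=2$ | $-1$ | $t/6-C$ |
| interior cell, $k=4$ | $1$ | $t/3-\sqrt{2t}-C$ |
| end cell, $k=5$ | $1$ | $t/3-\sqrt t-C$ |
| any other defect | $\ge2$ | $t/2$ |

In particular, any two defects together cost at least $t/3-2C$. Put $\kappa=4$ if $N=3p+1$, and $\kappa=2$ if $N=3p+2$.

**Lemma 3** *Let $N\ge5$ and $3\nmid N$. Then $L_t$ attains its maximum over peaked profiles. Every maximizing profile has exactly one defect, which is an interior cell of length $\kappa$. All its heights lie in $(0.69,1.31)$.*

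*Proof* We compare with a test profile whose only defect has length $\kappa$. If $\kappa=4$, take all heights equal to $\zeta$. By (7.1), the total cost is $t/3-\sqrt{2t}+O(1)$. If $\kappa=2$, take height $\sigma$ at the two ends of the defect and $\zeta$ elsewhere. The total cost is then

$$
\Big(\frac23+\sigma^2-\sqrt2\,\sigma+(\sigma-1)^2\Big)t+O(1)=\Big(\frac53-2\sigma^2\Big)t+O(1)<0.21\,t.
$$

Let $u$ be any peaked profile whose total cost is at most that of the test profile. By the table and (5.2), it has exactly one defect. If $\kappa=4$, this is an interior cell of length $4$. If $\kappa=2$, it has length $1$ or $2$. In both cases the other cells together cost less than $0.044\,t$.

For a cell of length $3$, (5.4) gives

$$
D\ge\frac{(a-t+3/2)^2+(b-t+3/2)^2}{2t}-2.
$$

Since $a=b$ in end cells, every such cell of $u$ has $a/t,\,b/t\in(0.7,1.3)$. Every peak adjoins such a cell, and $x=a^2+2a-b$. Thus all heights lie in $(0.69,1.31)$. A defect of length $1$ would now cost more than $0.4\,t$, so it is excluded.

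Finally, for each position of an interior defect of length $\kappa$, every choice of heights in $I$ defines a peaked profile. These profiles form finitely many compact families, which contain every $u$ considered above. Hence the maximum is attained. □

### 7.3 The position of the defect

By (5.2), a profile as in Lemma 3 has $n$ peaks, with $n$ as in Sect. 2. Let its heights be $z_1,\dots,z_n$, and let the defect join peaks $\ell$ and $\ell+1$. Then $-L_t/t$ equals

$$
F_\ell(\mathbf z)=\tfrac12G_3(z_1,z_1)+\sum_{\substack{1\le j<n\\ j\ne\ell}}G_3(z_j,z_{j+1})+G_\kappa(z_\ell,z_{\ell+1})+\tfrac12G_3(z_n,z_n).
$$

At $\varepsilon=0$ the Hessian of $F_\ell$ is $2\,\mathrm{Id}$ if $\kappa=4$. If $\kappa=2$, it differs from $2\,\mathrm{Id}$ by one $2\times2$ block of norm at most $\sqrt2$. The correction for $\varepsilon>0$ is tridiagonal with entries $O(\sqrt\varepsilon)$. Hence $F_\ell$ is strictly convex on $I^n$ for $t\ge t_0$, with $t_0$ independent of $n$.

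Consider a profile maximizing $L_t$. By Lemma 3 it is an interior critical point of some $F_\ell$. Put $z_0=z_1$, $z_{n+1}=z_n$ and $\psi(z,y)=1/y-y/z^2$. For $j\ne\ell,\ell+1$,

$$
\partial_1G_3(z_j,z_{j-1})+\partial_1G_3(z_j,z_{j+1})=0, \tag{7.3}
$$

and so

$$
z_j=1-\varepsilon+\frac\varepsilon4\big(\psi(z_j,z_{j-1})+\psi(z_j,z_{j+1})\big)+O(\varepsilon^2)=1+O(\varepsilon). \tag{7.4}
$$

Let $z,z'$ be the heights at the ends of the defect, in either order, and let $y$ be the height on the other side of $z$. If $\kappa=4$, the equation for $z$ reads $2(z-1)=\frac12\sqrt{\varepsilon/(z+z')}+O(\varepsilon)$. Therefore

$$
z_\ell,\ z_{\ell+1}=1+\sqrt{\varepsilon/32}+O(\varepsilon). \tag{7.5}
$$

If $\kappa=2$, the equation reads

$$
2z=(1-\varepsilon)\Big(1+\frac z{\sqrt{z^2+z'^2}}\Big)+\frac\varepsilon2\psi(z,y)+O(\varepsilon^2). \tag{7.6}
$$

Subtracting the equations for $z$ and $z'$ gives $z-z'=O(\varepsilon)$, and hence

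$$
z_\ell,\ z_{\ell+1}=\sigma+O(\varepsilon). \tag{7.7}
$$

Write $\xi_j=z_j-\zeta$. In both cases,

$$
c\sqrt\varepsilon\le|\xi_\ell|,\ |\xi_{\ell+1}|\le1. \tag{7.8}
$$

The next lemma shows that this disturbance decays at the same rate on the two sides of the defect.

**Lemma 4** *There is $\gamma\asymp\varepsilon$, depending only on $t$, such that*

$$
|\xi_j|\asymp\gamma^{\ell-j}|\xi_\ell|\quad(1\le j\le\ell),\qquad |\xi_j|\asymp\gamma^{j-\ell-1}|\xi_{\ell+1}|\quad(\ell<j\le n).
$$

*Proof* By symmetry it suffices to treat the left side. Since $\partial_1G_3(\zeta,\zeta)=0$, the mean value theorem turns (7.3) into

$$
P_j'\xi_{j-1}+Q_j\xi_j+P_j\xi_{j+1}=0\qquad(1\le j<\ell).
$$

By (7.2), $P_j$ and $P_j'$ are positive and comparable to $\varepsilon$, and $Q_j=2+O(\varepsilon)$. Starting from $\xi_0=\xi_1$, induction gives $|\xi_{j-1}|\le|\xi_j|\asymp\varepsilon|\xi_{j+1}|$. By (7.8), none of $\xi_1,\dots,\xi_\ell$ vanishes, and $\sum_{j=1}^{\ell}|\xi_j|\le2$.

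Put $P=\partial_{12}G_3(\zeta,\zeta)$ and $Q=2\partial_{11}G_3(\zeta,\zeta)$. By (7.2), each of $P_j-P$, $P_j'-P$ and $Q_j-Q$ is $O(\varepsilon|\xi_{j+1}|)$. The ratios $q_j=-\xi_j/\xi_{j+1}$ satisfy

$$
q_0=-1,\qquad q_j=\frac{P_j}{Q_j-P_j'q_{j-1}}\asymp\varepsilon\quad(1\le j<\ell).
$$

Let $\gamma\asymp\varepsilon$ be the smaller root of $\gamma=P/(Q-P\gamma)$. Then

$$
|\log(q_j/\gamma)|\le C|\xi_{j+1}|+C\varepsilon|q_{j-1}-\gamma|.
$$

The last term is $O(\varepsilon)$ for $j=1$, and is at most $C\varepsilon^2|\log(q_{j-1}/\gamma)|$ for $j\ge2$. Summing and absorbing gives $\sum_{1\le j<\ell}|\log(q_j/\gamma)|\le C$. Multiplying the ratios proves the lemma. □

**Proposition 2** *Let $N\ge5$ and $3\nmid N$. Up to reflection, exactly one peaked profile $u^t$ maximizes $L_t$. Its set of peaks is $\Sigma_N$, and it depends continuously on $t\ge t_0$.*

*Proof* By (7.2),

$$
K(z,y):=\tfrac12G_3(z,z)+\tfrac12G_3(y,y)-G_3(z,y)=\frac12\int_y^z\!\!\int_y^z\partial_{12}G_3\ \asymp\ \varepsilon(z-y)^2.
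$$

Suppose that a maximizing profile has $n-\ell\ge\ell+2$. Remove its last peak and add a peak of height $\zeta$ at the left end. The new heights are $\tilde{\mathbf z}=(\zeta,z_1,\dots,z_{n-1})$, and

$$
F_{\ell+1}(\tilde{\mathbf z})-F_\ell(\mathbf z)=\big[G_3(\zeta,\zeta)-G_3(z_n,z_n)\big]+K(z_{n-1},z_n)-K(\zeta,z_1).
$$

The bracket is nonpositive. Lemma 4 and (7.8) give

$$
K(z_{n-1},z_n)\le C\varepsilon\gamma^{2(n-\ell-2)}\le C\varepsilon\gamma^{2\ell},\qquad K(\zeta,z_1)\ge c\,\varepsilon^2\gamma^{2\ell-2}.
$$

Since $\gamma^2=O(\varepsilon^2)$, the difference is negative for large $t$. This contradicts maximality.

By reflection, $|n-2\ell|\le1$, and we may take $\ell=\lfloor n/2\rfloor$. The peaks then form $\Sigma_N$. Strict convexity makes the minimizer of $F_\ell$ unique, and uniqueness on the compact set $I^n$ implies continuity in $t$. □

### 7.4 Completion of the proof

Let $N\ge5$. The resource at the $j$-th peak of $u^t$ is

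$$
t^2z_j^2+O(1)=t^2\big(z_j^2+O(\varepsilon^2)\big). \tag{7.9}
$$

Thus $M(u^t)$ is continuous in $t$, and $M(u^t)\asymp Nt^2$. If $\rho_0$ is a sufficiently large absolute constant and $\rho\ge\rho_0$, there is therefore $t\ge t_0$ with $M(u^t)=\rho N$. This $t$ satisfies $t\asymp\sqrt\rho$.

Any optimal $u$ is peaked and has $M(u)=M(u^t)$ and $S(u)\ge S(u^t)$. Hence $L_t(u)\ge L_t(u^t)$, and Proposition 2 proves (i).

Part (ii), with $\lambda=\delta t^2$ in the original variables, follows from (7.4), (7.5), (7.7) and (7.9). For $N=3p+1$ we also use $m/\delta=pt^2(1+O(\sqrt\varepsilon))$, which gives

$$
2\sqrt{\varepsilon/32}=\Big(\frac{p\delta}{64m}\Big)^{1/4}+O(\varepsilon).
$$

We turn to (iii). If $N=5$ or $7$, then $n=2$. Uniqueness forces the two weights to be equal, so $\mathbf m=\mathbf m^0$. If $N=3p+1\ge10$, there is a noncentral peak, and (ii) shows that the weights are unequal once $\rho_0$ is large.

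Let $N=3p+2\ge8$ and suppose that $\mathbf m=\mathbf m^0$. By (7.9),

$$
z_\ell=z_{\ell+1}+O(\varepsilon^2),\qquad z_{\ell+1}=\sigma z_{\ell+2}+O(\varepsilon^2).
$$

The first relation, together with (7.4) and (7.6), yields

$$
z_{\ell+1}=(1-\varepsilon)\sigma-\frac\varepsilon4(\sigma^{-2}-1)+O(\varepsilon^2),\qquad z_{\ell+2}=1-\varepsilon+\frac\varepsilon4(\sigma^{-1}-\sigma)+O(\varepsilon^2).
$$

Since $\sigma<1$, this contradicts the second relation.

It remains to treat $N=4$. Let $v$ be the steady state for $(0,4\rho,0,0)$ and put $t=\sqrt{v_2}$. This is large, because $v_2>4\rho-2$. The equations give $v_1,v_3=t+O(1)$ and $v_4=\sqrt t+O(1)$, so

$$
4g-L_t(v)=t/3-\sqrt t+O(1).
$$

An optimal profile has no larger total cost. By the table and (5.2), it has one defect and one peak, and its end cells have lengths $3$ and $5$. The peak is therefore patch $2$ or patch $3$. □

## 8 Discussions

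The fragmentation rules found by NLY identify the optimal support throughout a range $\delta\le c\,m/N$, with no lower bound on individual allocations. When $3\nmid N$, a single defect lies as close as possible to the middle of the chain, and it perturbs the weights around it. Just beyond the threshold $\delta=m/(\rho_*N)$, a long habitat develops a positive density of wider gaps.

The reformulation in Sect. 3 also answers the question in Sect. 8 of NLY about completely connected habitats. There

$$
\mu_i(u)=u_i+N-S/u_i,\qquad E=S\sum_i u_i^{-1}-N^2,
$$

and Lemma 2(a) holds with the same proof. For fixed $S$, the admissible profiles form the simplex $\{u_i\ge a,\ \sum_i u_i=S\}$, where $a>0$ solves $a^2+Na=S$. Since $E$ is strictly convex on this simplex, Lemma 2(a) forces an optimal profile to be a vertex. Hence, on a complete graph, every maximizer puts all resources in one patch, for every $\delta>0$.

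We have not computed $\rho_0$, nor determined the maximizers for all $\rho<\rho_*$. We expect gaps of every length to appear in turn in long chains as $\rho$ decreases, but we have not proved this.

## A Appendix: Proof of Lemma 1

(a) The derivative $f_3'(s)=2-2/(s+1)^2-(2s+3)/t$ is strictly concave in $s$. It is negative at $0$, positive at $t-1.6$ and negative at $t-1.5$. Since $f_3(0)=0<f_3(t-1.5)$, its larger zero is the unique maximum point. This zero is simple and $\partial_tf_3'>0$, so $\alpha(t)$ is continuous and strictly increasing. Completing the square gives

$$
t-5+\frac{2.25}t+\frac2{t-0.5}\le h_3(t)\le t-5+\frac{2.25}t+\frac2{t-0.6}, \tag{A.1}
$$

which implies the stated bounds.

(b) Write $E_4=2s-3+\sqrt{2s+1}+2/X_0$, where $X_0=s+2-2/(\sqrt{2s+1}+1)$. Then $X_0\ge s+1$ and $0<X_0'\le3/2$, so

$$
-\frac3{(s+1)^2}\le f_4'(s)-\frac{2(t-2-s)}t-\frac1{\sqrt{2s+1}}<0. \tag{A.2}
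$$

Thus $f_4'>0$ on $[2,t-2]$, and $f_4'<-0.2+1/\sqrt{30}<0$ for $s\ge1.1t-2$. For $s\le2$ we have $f_4(s)<3s\le6<f_4(t-2)$. This proves the existence of $\beta$ and its bounds. Moreover,

$$
\frac{\alpha^2+3\alpha}3>\frac{(t-1.6)(t+1.4)}3>0.325\,t^2,\qquad \frac{\beta^2+4\beta}4<0.3025\,t^2. \tag{A.3}
$$

(c) Each $h_k$ is a convex function of $1/t$, and hence is locally Lipschitz. Almost everywhere $h_k'(t)=(s^2+ks)/t^2$, where $s$ is a maximum point of $f_k$. By (A.3), the function $\Phi:=\frac43h_3-h_4$ satisfies $\Phi'>0.09$ almost everywhere.

Let $t=15$. Then (A.1) gives $13.717<\frac43h_3<13.719$, and

$$
f_4(s)=\frac{124}{15}-\frac{(s-13)^2}{15}+\sqrt{2s+1}+\frac2{X_0}.
$$

At $s_0=14.35125$ we have $\sqrt{2s_0+1}=5.45$ and $f_4(s_0)>13.719$. Hence $\Phi(15)<0$.

By (A.2), $f_4'>0$ on $[13,14]$. Thus $\beta>14$ and $2/X_0(\beta)<0.1276$. The tangent bound $\sqrt{2s+1}\le5.45+(s-s_0)/5.45$ now gives

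$$
h_4(15)<\frac{124}{15}+5.45-\frac{1.35125}{5.45}+\frac{15}{4(5.45)^2}+0.1276<13.723.
$$

Hence $-0.006<\Phi(15)<0$, and $\Phi$ has a unique zero $t_*\in(15,15.07)$.

Finally, $f_3'(13.5)<0$ at $t=15.07$. Therefore $\alpha(t_*)<13.5$ and $\rho_*<\varrho(13.5)<66$. □
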